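# Ghost Eigenpairs of Explicit External Deflation for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit external deflation (EED) computes many eigenpairs of a symmetric matrix by shifting each accepted pair away with a rank-one update. It is shown that the accepted vectors can become linearly dependent, and the extent of this failure is determined. The eigensolver is modeled by a residual tolerance $\varepsilon$, and all shifted values are assumed to exceed all accepted ones by a gap $\gamma>0$. Then $k$ accepted vectors span at least $k/\sqrt{1+12\varepsilon^2/\gamma^2}$ dimensions. The factor is best possible for every $0<\varepsilon\le\gamma/2$; in particular, EED can return more eigenpairs than the order of the matrix. When the computed eigenvalues are Rayleigh quotients, the earliest possible dependence, or ghost, occurs at step $\gamma^2/(6\varepsilon^2)+\log(\gamma/\varepsilon)+O(1)$ as $\varepsilon/\gamma\to0$. In the same setting, a scalar recurrence decides exactly whether the computed eigenvalues, shifts and residual bounds exclude a ghost. The extremal runs are worst-case constructions and are not tied to a particular eigensolver.

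## 1 Introduction

Consider a real symmetric matrix $A$ of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. The task is to find the $n_e$ eigenpairs whose eigenvalues do not exceed a given number $\lambda_{\rm up}$. The number $n_e$ may be large and is not known in advance.

Hotelling's deflation [6, 15] finds these pairs one at a time. An eigensolver approximates the lowest eigenpair by $(\hat\lambda,\hat v)$, with residual norm at most $\varepsilon$. The matrix is then replaced by $A+\sigma\hat v\hat v^{\rm T}$, where $\hat\lambda+\sigma\ge\lambda_{\rm up}+\gamma$ for a fixed $\gamma>0$. This is repeated until the solver reports a value above $\lambda_{\rm up}$. Following Lin, Lu and Bai [13], we call the procedure explicit external deflation (EED). It never orthogonalizes a new vector against the earlier ones, so nothing forces the vectors to be linearly independent.

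In [16], Saad related the stability of deflation to the angle between each new vector and the span of its predecessors. In [13], Lin, Lu and Bai proved backward stability for suitably chosen shifts. In terms of their spectral gap $\gamma$ and shift-gap ratio $\tau\ge1$, their a priori bounds cover $k<\gamma^2/(1600\,\tau^2\varepsilon^2)$ computed pairs, and they imply independence in that range. They validate the final count empirically, because computing an inertia is too expensive. In [12], Liao et al. bounded the propagation of eigenvector errors for simple spectra and sufficiently small errors. The gap-free analyses in [1, 7] concern deflation by projection, where independence is automatic.

These studies leave open whether a deflated direction stays deflated. If $k$ accepted vectors span only $r$ dimensions, we say that there are $k-r$ *ghosts*. Can ghosts occur, how many can there be, and can they be excluded from the numbers that the solver reports? We obtain the following answers.

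- For all $\varepsilon$, and however large the shifts are, $k\le r\sqrt{1+12\varepsilon^2/\gamma^2}$ (Corollary 3.1).
- For $0<\varepsilon\le\gamma/2$, the supremum of $k/n$ equals this factor. This holds even if each computed eigenvalue must be a Rayleigh quotient within $\varepsilon$ of the current lowest eigenvalue (Theorem 3.3).
- For small $\varepsilon/\gamma$, and with all pairs shifted to $\lambda_{\rm up}+\gamma$, ghosts are possible for *every* matrix with at least $(\frac12+o(1))\gamma^2/\varepsilon^2$ eigenvalues below $\lambda_{\rm up}-2\varepsilon$ (Theorem 3.4).
- When the computed eigenvalues are Rayleigh quotients, an $O(k)$ recurrence in these values, the shifts and the residual bounds decides whether a ghost is compatible with them. If none is, it gives the best upper bound on $\lambda_k$ that these data allow (Theorem 4.1). It also locates the earliest possible ghost (Theorem 4.2).

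The word ghost is borrowed from the finite precision Lanczos method, where converged eigenpairs are repeated; see Paige [14] and the recent studies [9, 17]. A ghost of EED can instead be nearly orthogonal to each earlier vector. Our main tool is Krein's spectral shift function [10], whose moments under finite rank updates are also studied in [3]. The constructions use tight frames [2] and Prouhet's partition [18]. The recurrence is in the tradition of the quadratic residual bounds of Kato [8], Li and Li [11], and Haas and Nakatsukasa [4]. Those bounds concern orthonormal trial vectors of one matrix, whereas here each residual belongs to a different matrix.

Section 2 describes an EED step through eigenvalue counts. Section 3 bounds the number of ghosts and proves sharpness. Section 4 develops the test. Examples follow in Section 5, and concluding remarks in Section 6.

For a symmetric matrix $B$, we write $\lambda_i(B)$ for its $i$-th smallest eigenvalue and $N(B,t)$ for the number of its eigenvalues that are at most $t$. A set $S\subset\mathbb R$ has length $|S|$ and indicator function $\mathbf 1_S$. We put $x_+=\max(x,0)$. Logarithms are natural.

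## 2 EED and eigenvalue counts

A *run* of length $k$ on $A$ consists of real numbers $\hat\lambda_j$, unit vectors $\hat v_j$ and shifts $\sigma_j>0$ for $1\le j\le k$. As in [13, Section 2], its governing equations are
$$
\hat A_0=A,\qquad \hat A_j=\hat A_{j-1}+\sigma_j\hat v_j\hat v_j^{\rm T},\qquad 
\eta_j=\hat A_{j-1}\hat v_j-\hat\lambda_j\hat v_j .
$$
All errors of the solver enter through the residuals $\eta_j$. Put
$$
\mu_j=\hat\lambda_j+\sigma_j,\quad \hat V_k=[\hat v_1,\dots,\hat v_k],\quad E_k=[\eta_1,\dots,\eta_k],\quad \Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k).
$$
The number of ghosts is $g_k=k-\operatorname{rank}\hat V_k$. We say that a run

- has *gap* $\gamma>0$ if $\hat\lambda_j\le\lambda_{\rm up}$ and $\mu_j\ge\lambda_{\rm up}+\gamma$ for all $j$;
- has *tolerance* $\varepsilon$ if $\|\eta_j\|_2\le\varepsilon$ for all $j$;
- is a *Ritz run* if $\hat\lambda_j=\hat v_j^{\rm T}\hat A_{j-1}\hat v_j$ for all $j$;
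- is *$\varepsilon$-admissible* if it is a Ritz run with tolerance $\varepsilon$ and $\hat\lambda_j\le\lambda_1(\hat A_{j-1})+\varepsilon$ for all $j$.

Deflating a block of orthonormal vectors is also covered, since deflating them one by one leaves their residuals unchanged.

The first lemma is the rank-one case of Krein's trace formula for polynomials of degree at most three.

**Lemma 2.1.** *Let $B$ be symmetric and $B'=B+\sigma vv^{\rm T}$, where $\sigma>0$ and $\|v\|_2=1$. Then*
$$
N(B,\cdot)-N(B',\cdot)=\mathbf 1_S,\qquad S=\bigcup_i\,[\lambda_i(B),\lambda_i(B')).
$$
*For every real $\theta$,*
$$
|S|=\sigma,\qquad \int_S t\,dt=\sigma\Big(v^{\rm T}Bv+\frac\sigma2\Big),\qquad
\int_S\Big(t-\theta-\frac\sigma2\Big)^2dt=\frac{\sigma^3}{12}+\sigma\|Bv-\theta v\|_2^2 .\tag{2.1}
$$

*Proof.* By interlacing, the intervals that form $S$ are disjoint. This gives the first assertion, and also
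$$
\int_S f'(t)\,dt=\operatorname{tr}f(B')-\operatorname{tr}f(B)
$$
for every polynomial $f$. The choices $f(t)=t$ and $f(t)=t^2/2$ give the first two identities in (2.1). For the third, put $C=B-(\theta+\sigma/2)I$ and expand:
$$
\operatorname{tr}(C+\sigma vv^{\rm T})^3-\operatorname{tr}C^3
=3\sigma\|Cv\|_2^2+3\sigma^2v^{\rm T}Cv+\sigma^3
=3\sigma\|Bv-\theta v\|_2^2+\frac{\sigma^3}4 .
$$
Division by 3 completes the proof. ∎

We say that the update *sweeps* $S$. An exact EED step sweeps $[\hat\lambda_j,\mu_j)$. An inexact step sweeps a set of the same length, but it leaves holes in that interval. If one point is swept by all $k$ steps, then $\hat A_k-A$ has rank $k$. A ghost therefore requires the holes to cover the whole gap.

The following converse lets us construct runs by choosing the swept sets.

**Lemma 2.2.** *Let $B$ be symmetric, and let $S$ be a finite union of bounded intervals $[a,b)$ with $|S|=\sigma>0$. If $N(B,\cdot)-\mathbf 1_S$ is nondecreasing, then some update $B+\sigma vv^{\rm T}$ with $\|v\|_2=1$ sweeps $S$.*

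*Proof.* Let $B$ have order $n$. The function $N'=N(B,\cdot)-\mathbf 1_S$ is integer valued, right continuous, and increases from $0$ to $n$. Hence it is the counting function of numbers $\beta_1\le\dots\le\beta_n$. The inequalities $0\le N(B,\cdot)-N'\le1$ say that
$$
\lambda_1(B)\le\beta_1\le\lambda_2(B)\le\dots\le\lambda_n(B)\le\beta_n .
$$
By the converse of the interlacing theorem [5, Section 4.3], any such numbers are the eigenvalues of $B+zz^{\rm T}$ for some real vector $z$. This update sweeps $S$, and $\|z\|_2^2=|S|$ by (2.1). ∎

## 3 Ghost analysis of EED

Throughout this section, $c=\lambda_{\rm up}+\gamma/2$ denotes the midpoint of the gap.

### 3.1 Number of ghosts

We first bound from below a weighted count of the eigenvalues that move.

**Lemma 3.1.** *Let $s>0$ and $w_s(t)=\big(s^2/4-(t-c)^2\big)_+$. Every run with gap $\gamma$ satisfies*
$$
\int w_s(t)\big[N(A,t)-N(\hat A_k,t)\big]dt\ \ge\ \frac{k\gamma(3s^2-\gamma^2)}{12}-\gamma\|E_k\|_{\rm F}^2 .\tag{3.1}
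$$

*Proof.* Fix $j$ and put
$$
B=\hat A_{j-1}+(\lambda_{\rm up}-\hat\lambda_j)\hat v_j\hat v_j^{\rm T},\qquad B'=B+\gamma\hat v_j\hat v_j^{\rm T}.
$$
Then $\hat A_{j-1}\preceq B\preceq B'\preceq\hat A_j$ and $B\hat v_j-\lambda_{\rm up}\hat v_j=\eta_j$. If $S$ is the set swept from $B$ to $B'$, then $N(\hat A_{j-1},\cdot)-N(\hat A_j,\cdot)\ge\mathbf 1_S$. By (2.1) with $\theta=\lambda_{\rm up}$,
$$
\int_Sw_s\,dt\ \ge\ \int_S\Big(\frac{s^2}4-(t-c)^2\Big)dt=\frac{\gamma s^2}4-\frac{\gamma^3}{12}-\gamma\|\eta_j\|_2^2 .
$$
Since $w_s\ge0$, summation over $j$ gives (3.1). ∎

Next we bound the same integral from above, using the spectrum of the total update.

**Theorem 3.1.** *Consider a run with gap $\gamma$. Let $b_1,\dots,b_k$ be the eigenvalues of $\Sigma_k^{1/2}\hat V_k^{\rm T}\hat V_k\Sigma_k^{1/2}$. For every $s>0$,*
$$
\sum_{i=1}^k(s-b_i)_+^2(2s+b_i)\ \le\ k(s-\gamma)^2(2s+\gamma)+12\gamma\|E_k\|_{\rm F}^2 .\tag{3.2}
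$$
*In particular, $r=\operatorname{rank}\hat V_k$ satisfies*
$$
\frac{k^3}{r^2}-k\ \le\ \frac{12\|E_k\|_{\rm F}^2}{\gamma^2}.\tag{3.3}
$$

*Proof.* Number the $b_i$ so that $b_1,\dots,b_r$ are the nonzero ones. They are also the nonzero eigenvalues of $\hat A_k-A=\hat V_k\Sigma_k\hat V_k^{\rm T}$. Thus $\hat A_k-A=\sum_{i\le r}b_iy_iy_i^{\rm T}$ with unit vectors $y_i$. Adding these terms to $A$ one at a time, we obtain from Lemma 2.1 that
$$
N(A,\cdot)-N(\hat A_k,\cdot)=\sum_{i=1}^k\mathbf 1_{T_i},\qquad |T_i|=b_i,
$$
where $T_i$ is empty for $i>r$. Since $w_s$ is a nonincreasing function of $|t-c|$,
$$
\int_{T_i}w_s\,dt\le\int_{c-b_i/2}^{c+b_i/2}w_s\,dt=\frac{2s^3-(s-b_i)_+^2(2s+b_i)}{12}.
$$
Inserting this in (3.1), and using $\gamma(3s^2-\gamma^2)=2s^3-(s-\gamma)^2(2s+\gamma)$, we obtain (3.2).

The left side of (3.2) is at least $2(k-r)s^3$. Therefore
$$
3k\gamma s^2-2rs^3-k\gamma^3\le12\gamma\|E_k\|_{\rm F}^2 .
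$$
The choice $s=\gamma k/r$ gives (3.3). ∎

**Corollary 3.1.** *Every run with gap $\gamma$ has the following properties.*

1. *$g_k\le6\|E_k\|_{\rm F}^2/\gamma^2$, and $g_k=0$ if $\|E_k\|_{\rm F}\le\gamma/\sqrt6$.*
2. *If the run has tolerance $\varepsilon$, then $k\le\operatorname{rank}(\hat V_k)\sqrt{1+12\varepsilon^2/\gamma^2}$. In particular, EED accepts finitely many pairs at every tolerance.*
3. *$\lambda_1(\hat V_k^{\rm T}\hat V_k)\ge(\gamma-\sqrt6\,\|E_k\|_{\rm F})/\max_j\sigma_j$.*
4. *With $x_i=(\lambda_i-\lambda_{\rm up})/\gamma$,*
$$
k\le n_e+\sum_{0<x_i<1}(1-x_i)^2(1+2x_i)+\frac{6\|E_k\|_{\rm F}^2}{\gamma^2}.
$$

*Proof.* The left side of (3.3) equals $g_k\,k(k+r)/r^2$, which exceeds $2g_k$ when $g_k>0$. This proves part 1. Part 2 follows from (3.3) and $\|E_k\|_{\rm F}^2\le k\varepsilon^2$.

For $s=\gamma$, (3.2) implies $\sum_i(\gamma-b_i)_+^2\le6\|E_k\|_{\rm F}^2$. Since $\min_ib_i\le\lambda_1(\hat V_k^{\rm T}\hat V_k)\max_j\sigma_j$, part 3 follows.

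For part 4, take $s=\gamma$ in (3.1), drop $N(\hat A_k,t)\ge0$, and multiply by $6/\gamma^3$. The eigenvalue $\lambda_i$ contributes $6\gamma^{-3}\int_{\lambda_i}^\infty w_\gamma\,dt$ to the left side. This equals $1$ if $x_i\le0$, equals $(1-x_i)^2(1+2x_i)$ if $0<x_i<1$, and vanishes otherwise. ∎

### 3.2 Sharpness of the bounds

Inequality (3.3) is attained for every length and every rank.

**Theorem 3.2.** *For all integers $k\ge r\ge1$, some run of length $k$ with gap $\gamma$ and $\operatorname{rank}\hat V_k=r$ attains equality in (3.3).*

*Proof.* For all $k\ge r$, there are unit vectors $\hat v_1,\dots,\hat v_k\in\mathbb R^r$ with $\sum_j\hat v_j\hat v_j^{\rm T}=(k/r)I_r$; see [2]. Put
$$
s=\gamma k/r,\qquad A=(c-s/2)I_r,\qquad\hat\lambda_j=\lambda_{\rm up},\qquad\sigma_j=\gamma .
$$
Then $\hat A_k=(c+s/2)I_r$. The indicator functions of the swept sets therefore sum to $r\mathbf 1_{[c-s/2,\,c+s/2)}$. Summing the last identity of (2.1) over the steps gives
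$$
rs^3/12=k\gamma^3/12+\gamma\|E_k\|_{\rm F}^2,
$$
which is the required equality. ∎

These runs need not be Ritz runs, and their residual norms vary with $j$. We now show that part 2 of Corollary 3.1 remains sharp under all the requirements of Section 2.

**Theorem 3.3.** *Let $0<\varepsilon\le\gamma/2$. Over all symmetric matrices, of any order $n$, and all $\varepsilon$-admissible runs with gap $\gamma$, of any length $k$,*
$$
\sup\frac kn=\sqrt{1+\frac{12\varepsilon^2}{\gamma^2}} .
$$

*Proof.* The upper bound is in Corollary 3.1. For the lower bound, take positive integers $p,q$ with
$$
1<p/q\le\sqrt{1+12\varepsilon^2/\gamma^2}.
$$
Put $s=\gamma p/q$ and $J=[c-s/2,c+s/2)$. The assumption on $\varepsilon$ gives $s\le2\gamma$.

*The swept sets.* Cut $J$ into $p^3$ equal half-open cells. Number them from left to right by $m_0+m_1p+m_2p^2$, with digits $0\le m_0,m_1,m_2<p$. Following Prouhet [18], let $P_i$ be the union of the cells with $m_0+m_1+m_2\equiv i\pmod p$.

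Let $f$ be a polynomial of degree at most two. Its integral over a cell is a polynomial of degree at most two in the three digits, so each monomial omits a digit. Given the other two digits, exactly one value of the omitted digit puts the cell in $P_i$. Hence $\int_{P_i}f\,dt$ does not depend on $i$, and it equals $p^{-1}\int_Jf\,dt$.

Define $S_j=P_j\cup\dots\cup P_{j+q-1}$, with indices modulo $p$. Then
$$
|S_j|=\gamma,\qquad\int_{S_j}t\,dt=\gamma c,\qquad\int_{S_j}(t-c)^2dt=\frac{\gamma s^2}{12}.\tag{3.4}
$$
Any $p$ consecutive sets $S_j$ cover $J$ exactly $q$ times.

*The run.* Fix an integer $L\ge1$ and put $k=pL$. Let $A$ be diagonal, with the left endpoint of $J$ as an eigenvalue of multiplicity $qL$ and each interior cut point as an eigenvalue of multiplicity $q$. Its order is $n=q(L+p^3-1)$.

For $j\le k$, we can write
$$
\sum_{i\le j}\mathbf 1_{S_i}=aq\mathbf 1_J+\zeta,\qquad 0\le a\le L-1,\qquad 0\le\zeta\le q\mathbf 1_J,
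$$
where $\zeta$ is constant on cells. This sum jumps upward by at most $qL$ at the left endpoint of $J$, by at most $q$ at each interior cut point, and nowhere else. Thus $N(A,\cdot)-\sum_{i\le j}\mathbf 1_{S_i}$ is nondecreasing. Repeated use of Lemma 2.2 gives unit vectors $\hat v_j$ such that step $j$, with $\sigma_j=\gamma$, sweeps $S_j$.

*Admissibility.* Set $\hat\lambda_j=\lambda_{\rm up}$. Comparison of (2.1) and (3.4) gives
$$
\hat v_j^{\rm T}\hat A_{j-1}\hat v_j=\lambda_{\rm up},\qquad\|\eta_j\|_2^2=\frac{s^2-\gamma^2}{12}\le\varepsilon^2 .
$$
Moreover, $\hat\lambda_j-\lambda_1(\hat A_{j-1})\le\lambda_{\rm up}-\lambda_1(A)=(s-\gamma)/2$. Since $\gamma<s\le2\gamma$, we have $(s-\gamma)^2/4\le(s^2-\gamma^2)/12\le\varepsilon^2$. The run is therefore $\varepsilon$-admissible.

Finally, $k/n\to p/q$ as $L\to\infty$, and $p/q$ can be arbitrarily close to the stated value. ∎

**Remark 3.1.** The shifts recommended in [13] are $\sigma_j=\mu-\hat\lambda_j$ with $\mu=\hat\lambda_1+\|A\|_2$. The spectrum of the matrix just constructed has diameter less than $2\gamma$. Translating $A$ and $\lambda_{\rm up}$ together, we can arrange that $\|A\|_2=\gamma$. The run then uses exactly the recommended shifts, with relative tolerance $\varepsilon/\gamma$.

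### 3.3 Ghosts for a prescribed matrix

Ghosts do not need a special spectrum. The proof uses an elementary growth estimate.

**Lemma 3.2.** *If $0\le z_0\le\dots\le z_l$ and $z_i(z_i-z_{i-1})\ge\varepsilon^2>0$ for $1\le i\le l$, then*
$$
z_i^2\ge(2i-1-\log i)\,\varepsilon^2\ge i\varepsilon^2\qquad(1\le i\le l).
$$

*Proof.* First, $z_i^2\ge z_{i-1}^2+\varepsilon^2$, so $z_i^2\ge i\varepsilon^2$. Squaring $0\le z_{i-1}\le z_i-\varepsilon^2/z_i$ then gives $z_i^2-z_{i-1}^2\ge(2-1/i)\varepsilon^2$. Sum these inequalities and use $\sum_{h\le i}1/h\le1+\log i\le i$. ∎

**Theorem 3.4.** *Let $0<\varepsilon\le\gamma$, and put*
$$
\mu=\lambda_{\rm up}+\gamma,\qquad K=\frac{\gamma^2}{2\varepsilon^2}+\log\frac\gamma\varepsilon+3 .
$$
*Let $A$ be any symmetric matrix with $m$ eigenvalues that are at most $\lambda_{\rm up}-2\varepsilon$. Then there is an $\varepsilon$-admissible run on $A$ of length $n_e+\lfloor m/K\rfloor$, with $\sigma_j=\mu-\hat\lambda_j$ and gap $\gamma$, whose vectors all lie in $\operatorname{span}\{v_1,\dots,v_{n_e}\}$. It has at least $\lfloor m/K\rfloor$ ghosts.*

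*Proof.* The run begins with $\lfloor m/K\rfloor$ rounds. Each round shifts one eigenvalue to $\mu$ and then drives it back to $\lambda_{\rm up}$. Before each step $j$ of these rounds, we maintain the following property:

> $(\lambda_i,v_i)$ is an eigenpair of $\hat A_{j-1}$ for all $i\ge j$, and the other eigenvalues of $\hat A_{j-1}$ are at least $\lambda_{\rm up}$.

For $j\le m$, this implies $\lambda_1(\hat A_{j-1})=\lambda_j$.

A round starts with an exact step, $\hat v_j=v_j$. This creates the eigenpair $(t,x)=(\mu,v_j)$, which we follow. At a later step $j\le m$ of the round, suppose that $\lambda_{\rm up}<t\le\mu$. Since $t-\lambda_j>2\varepsilon$, each $\rho\in[0,\varepsilon]$ determines an angle $\phi\in[0,\pi/4]$ with $(t-\lambda_j)\sin\phi\cos\phi=\rho$. Take
$$
\hat v_j=v_j\cos\phi+x\sin\phi .
$$
Its Rayleigh quotient is $\hat\lambda_j=\lambda_j+\rho\tan\phi\le\lambda_j+\varepsilon$, and its residual norm is $\rho$. The update changes only the invariant plane spanned by $v_j$ and $x$. On this plane, $\hat A_j$ is represented by
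$$
\begin{bmatrix}\mu&\rho\\ \rho&t-\rho\tan\phi\end{bmatrix}.
$$
The larger eigenvalue is at least $\mu$. The smaller eigenvalue $t'\le t$ is continuous in $\rho$, equals $t$ at $\rho=0$, and satisfies
$$
(\mu-t')(t-t')\ge\rho^2 .\tag{3.5}
$$
If $\rho=\varepsilon$ gives $t'>\lambda_{\rm up}$, use this choice and continue the round with $t'$ and its eigenvector. Otherwise choose $\rho$ so that $t'=\lambda_{\rm up}$, and end the round. The maintained property holds in both cases.

Suppose a round is still open after its first step and $i\ge1$ further steps. By (3.5), Lemma 3.2 applies to the successive values of $\mu-t$, all of which are less than $\gamma$. Hence $i<\gamma^2/\varepsilon^2$, and then $2i<\gamma^2/\varepsilon^2+1+2\log(\gamma/\varepsilon)$. So $i+2<K$. Each round thus takes at most $K$ steps, and all rounds together take some number $l\le m$ of steps.

Later rounds do not affect the eigenvector left by an earlier one. Consequently, $\hat A_l$ has $n_e-l+\lfloor m/K\rfloor$ eigenvalues that are at most $\lambda_{\rm up}$, with eigenvectors in $\operatorname{span}\{v_1,\dots,v_{n_e}\}$. Deflating them exactly, in increasing order, completes the run. ∎

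**Remark 3.2.** The extra values in this run equal $\lambda_{\rm up}$ and are accepted with zero residual. Nevertheless, $\lambda_{\rm up}$ may be far from every eigenvalue of $A$.

## 4 Validation of EED in practice

### 4.1 An optimal test

Suppose we are given data $(\hat\lambda_j,\mu_j,\varepsilon_j)$, $1\le j\le k$, with $\varepsilon_j\ge0$ and $\max_j\hat\lambda_j<\min_j\mu_j$. A run, on a symmetric matrix of any order, *matches* the data if it is a Ritz run with these values of $\hat\lambda_j$ and $\mu_j$ and with $\|\eta_j\|_2\le\varepsilon_j$.

For $u<\mu$ and $\varepsilon\ge0$, define
$$
\Psi(u;\lambda,\mu,\varepsilon)=\lambda_{\max}\begin{bmatrix}\lambda&\varepsilon\\ \varepsilon&u+\dfrac{\varepsilon^2}{\mu-u}\end{bmatrix}.\tag{4.1}
$$
This function is continuous and at least $u$. It is nondecreasing in $u$, $\lambda$ and $\varepsilon$, and nonincreasing in $\mu$. Consider the backward recurrence
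$$
u_k=\hat\lambda_k,\qquad u_j=\Psi(u_{j+1};\hat\lambda_j,\mu_j,\varepsilon_j),\quad j=k-1,\dots,1.\tag{4.2}
$$
It *breaks down* at an index $j\ge1$ if $u_{j+1}\ge\mu_j$.

**Theorem 4.1.** *The following statements hold for all such data.*

1. *If (4.2) does not break down, then every matching run is free of ghosts, and its matrix satisfies $\lambda_k(A)\le u_1$.*
2. *In that case, some matching run has $\lambda_k(A)=u_1$.*
3. *If (4.2) breaks down, then there is a matching run on a matrix of order $k-1$. This run has a ghost.*

*The runs in parts 2 and 3 can be chosen with $\lambda_1(\hat A_k)\ge\min_j\mu_j$.*

*Proof.* (1) Let $\mathcal V_j=\operatorname{span}\{\hat v_j,\dots,\hat v_k\}$. We prove by backward induction that
$$
\dim\mathcal V_j=k-j+1,\qquad x^{\rm T}\hat A_{j-1}x\le u_j\|x\|_2^2\quad\text{for }x\in\mathcal V_j .\tag{4.3}
$$
For $j=k$, this is the Ritz property. Assume (4.3) for $j+1$. Since $\hat v_j^{\rm T}\hat A_j\hat v_j=\mu_j>u_{j+1}$, the vector $\hat v_j$ is not in $\mathcal V_{j+1}$. This gives the dimension.

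Any $x\in\mathcal V_j$ lies in a plane spanned by $\hat v_j$ and a nonzero $y\in\mathcal V_{j+1}$. In a suitable orthonormal basis $(\hat v_j,z)$ of that plane, the compressions of $\hat A_j$ and $\hat A_{j-1}$ are
$$
\begin{bmatrix}\mu_j&\rho\\ \rho&d\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\hat\lambda_j&\rho\\ \rho&d\end{bmatrix},\qquad 0\le\rho=z^{\rm T}\eta_j\le\varepsilon_j .
$$
Because the plane contains $y$, the first matrix minus $u_{j+1}I$ is not positive definite. Its leading entry is positive, so its determinant is at most zero. Thus
$$
d\le u_{j+1}+\frac{\varepsilon_j^2}{\mu_j-u_{j+1}} .
$$
The largest eigenvalue of the second matrix is therefore at most $u_j$, which proves (4.3). The case $j=1$ and the min-max principle give part 1.

(2) Whenever $u_j$ is defined, we construct a matrix $B_j$ of order $k-j+1$ with largest eigenvalue $u_j$, together with a run on it that matches the data with indices $j,\dots,k$. Start with $B_k=[\hat\lambda_k]$.

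Given $B_{j+1}$, let $y$ be a unit eigenvector for $u=u_{j+1}$. The matrix
$$
M=\begin{bmatrix}\mu_j&\varepsilon_j\\ \varepsilon_j&u+\varepsilon_j^2/(\mu_j-u)\end{bmatrix}
$$
has the eigenvalues $u$ and $\beta=\mu_j+\varepsilon_j^2/(\mu_j-u)$. Hence the plane spanned by $y$ and one new coordinate vector has an orthonormal basis $(\hat v_j,z)$ in which $B_{j+1}\oplus[\beta]$ is represented by $M$. Define
$$
B_j=(B_{j+1}\oplus[\beta])-\sigma_j\hat v_j\hat v_j^{\rm T},\qquad\sigma_j=\mu_j-\hat\lambda_j .
$$
For $B_j$, the vector $\hat v_j$ has Rayleigh quotient $\hat\lambda_j$ and residual norm $\varepsilon_j$. Deflating it gives $B_{j+1}\oplus[\beta]$, on which the later steps proceed as before.

The spectrum of $B_j$ is that of $B_{j+1}$, with one copy of $u$ replaced by the two eigenvalues of the matrix in (4.1). Its largest eigenvalue is therefore $u_j$. The matrix at the end of the run gains only the eigenvalue $\beta\ge\mu_j$. Taking $A=B_1$ proves part 2.

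(3) Suppose that breakdown occurs at $j$. Replace $\varepsilon_i$ by $h\varepsilon_i$ for $i>j$, where $0\le h\le1$. By monotonicity, $u_{j+1}$ remains defined, and it is continuous in $h$. At $h=0$ it equals $\max_{i>j}\hat\lambda_i<\mu_j$. Hence $u_{j+1}=\mu_j$ for some $h$.

For this $h$, construct $B_{j+1}$ as in part 2, and let $y$ be a unit eigenvector for its eigenvalue $\mu_j$. Put
$$
A=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_{j-1})\oplus(B_{j+1}-\sigma_jyy^{\rm T}).
$$
This matrix has order $k-1$. Deflate the first $j-1$ coordinate vectors and then $y$, all with zero residual, and continue with the run on $B_{j+1}$. The resulting run matches the data, and its final matrix has no eigenvalue below $\min_i\mu_i$. ∎

### 4.2 The first ghost

Let $k_*$ be the least length of a Ritz run with gap $\gamma$ and tolerance $\varepsilon$ that has a ghost.

**Theorem 4.2.** *For $0<\varepsilon\le\gamma/2$,*
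$$
k_*=\frac{\gamma^2}{6\varepsilon^2}+\log\frac\gamma\varepsilon+O(1),
$$
*with an absolute implied constant. The minimum is attained by an $\varepsilon$-admissible run on a matrix of order $k_*-1$.*

*Proof.* By translation and scaling, take $\lambda_{\rm up}=0$ and $\gamma=1$. Put $t_0=0$ and $t_{i+1}=\Psi(t_i;0,1,\varepsilon)$ as long as $t_i<1$. The characteristic equation of the matrix in (4.1) gives
$$
t_{i+1}-t_i=x_i+y_i,\qquad x_i=\frac{\varepsilon^2}{1-t_i},\qquad y_i=\frac{\varepsilon^2}{t_{i+1}}.\tag{4.4}
$$
By Lemma 3.2, there is a last index $l$ with $t_l<1$, and $l<\varepsilon^{-2}$.

By monotonicity of $\Psi$, breakdown for any data with gap $1$ and $\varepsilon_j\le\varepsilon$ implies breakdown for the constant data $(0,1,\varepsilon)$. For the latter, $u_{k-i}=t_i$, so breakdown occurs exactly when $k-2\ge l+1$. Theorem 4.1 now gives
$$
k_*=l+3.\tag{4.5}
$$
For the constant data, each matrix (4.1) used in the proof of part 3 has nonnegative diagonal entries and an off-diagonal entry in $[0,\varepsilon]$. Thus the constructed matrix satisfies $A\succeq-\varepsilon I$, and its run is $\varepsilon$-admissible.

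It remains to estimate $l$. The matrix that defines $t_{i+1}$ has eigenvalues $-y_i$ and $t_{i+1}$. Adding $1$ to its leading entry changes them to $t_i$ and $1+x_i$. Let $f(t)=3t^2-2t^3$, and note that $f(1-t)=1-f(t)$. By (2.1), the integral of $f'$ over the swept set is $1-6\varepsilon^2$. Equivalently,
$$
f(t_{i+1})-f(t_i)=6\varepsilon^2-D_i,\qquad D_i=3x_i^2+2x_i^3+3y_i^2+2y_i^3\ge0.\tag{4.6}
$$
Since $t_{l+1}\ge1$, (4.4) gives $(1-t_l)^2\le2\varepsilon^2$, and hence $0\le1-f(t_l)\le6\varepsilon^2$. Summing (4.6), we obtain
$$
l=\frac1{6\varepsilon^2}+\frac1{6\varepsilon^2}\sum_{i=0}^{l-1}D_i-\vartheta,\qquad0\le\vartheta\le1.\tag{4.7}
$$
Together with $l<\varepsilon^{-2}$, this shows that $\log(l+1)=2\log(1/\varepsilon)+O(1)$.

Let $(z_i)_{i=0}^l$ be either of the sequences $z_i=t_i$ and $z_i=1-t_{l-i}$. Both are increasing and lie in $[0,1]$. By (4.4), (4.6) and the bound on $1-f(t_l)$, both satisfy
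$$
z_i(z_i-z_{i-1})\ge\varepsilon^2,\qquad z_i^2\le z_i^2(3-2z_i)=f(z_i)\le6(i+1)\varepsilon^2\qquad(1\le i\le l).
$$
The second set of inequalities gives the lower bound below, and Lemma 3.2 gives the upper bound:
$$
\frac1{2(i+1)}-\frac\varepsilon{\sqrt{i+1}}\ \le\ \frac{\varepsilon^2}{z_i^2}\ \le\ \frac1{2i}+\frac{1+\log i}{2i^2}.
$$
Using $\varepsilon\sqrt l<1$ and $z_i^2\ge i\varepsilon^2$, we conclude that
$$
\sum_{i=1}^l\Big(\frac{\varepsilon^2}{z_i}\Big)^2=\varepsilon^2\Big(\log\frac1\varepsilon+O(1)\Big),\qquad\sum_{i=1}^l\Big(\frac{\varepsilon^2}{z_i}\Big)^3=O(\varepsilon^3).
$$
The numbers $\varepsilon^2/z_i$ are $y_0,\dots,y_{l-1}$ for the first sequence and $x_{l-1},\dots,x_0$ for the second. Hence $\sum_{i<l}D_i=6\varepsilon^2(\log(1/\varepsilon)+O(1))$. The theorem follows from (4.5) and (4.7). ∎

### 4.3 Algorithm

The test uses $O(k)$ scalar operations and needs no access to $A$ or to the vectors.

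**Algorithm 1** (Validation of a Ritz run with a positive gap).

*Input:* $\hat\lambda_j$, $\mu_j$ and bounds $\varepsilon_j\ge\|\eta_j\|_2$ for $1\le j\le k$.

1. Set $u=\hat\lambda_k$.
2. For $j=k-1,\dots,1$:
   - if $u\ge\mu_j$, return "a ghost cannot be excluded";
   - set $d=u+\varepsilon_j^2/(\mu_j-u)$;
   - set $u=(\hat\lambda_j+d)/2+\sqrt{(\hat\lambda_j-d)^2/4+\varepsilon_j^2}$.
3. Return "there is no ghost, and $\lambda_k\le u$".

We add three comments on its use.

- Suppose the test returns $u\le\lambda_{\rm up}$, and that the last solve was correct in reporting $\lambda_1(\hat A_k)>\lambda_{\rm up}$. Then $n_e=k$, because $N(A,t)\le N(\hat A_k,t)+k$. With any other outcome of the test, Theorem 4.1 gives a matching run with a correct last solve and $n_e<k$. Correctness of the last solve remains an assumption, as it is in [13].
- If $\hat\lambda_j<\hat\lambda_k$ for $j<k$ and $u_1<\min_j\mu_j$, the characteristic equation in (4.1) gives the quadratic estimate
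$$
u_1-\hat\lambda_k\le\sum_{j<k}\varepsilon_j^2\Big(\frac1{\hat\lambda_k-\hat\lambda_j}+\frac1{\mu_j-u_1}\Big).
$$
- The strategy of [13], for intervals of width at most $\|A\|_2/2$, has $\gamma\ge\|A\|_2/2$ and $\varepsilon=tol\cdot\|A\|_2$. Corollary 3.1 then excludes ghosts for $k\le1/(24\,tol^2)$. In practice, they are a concern only with loose tolerances or small gaps.

## 5 Examples

The following examples are worked by hand. In all of them, $\lambda_{\rm up}=0$, $\gamma=1$, $\hat\lambda_j=0$ and $\sigma_j=1$.

**Example 5.1.** Let $A=-\frac1{2n}I_n$, and let $\hat v_1,\dots,\hat v_{n+1}$ be the vertices of a regular simplex, so that $\hat v_i^{\rm T}\hat v_j=-1/n$ for $i\ne j$. Then
$$
\eta_j=-\frac1n\Big(\frac12\hat v_j+\sum_{i<j}\hat v_i\Big),\qquad
\|\eta_j\|_2^2=\frac1{n^2}\Big(\frac14+\frac{(j-1)(n+1-j)}n\Big)\le\frac{n+1}{4n^2}.
$$
The run has one ghost, and $\|E_{n+1}\|_{\rm F}^2=(n+1)(2n+1)/(12n^2)\to1/6$. Thus the threshold $\gamma/\sqrt6$ in Corollary 3.1 cannot be raised. The inner products are of the order of the *square* of the tolerance, so for large $n$ a pairwise orthogonality check at the level of the tolerance would miss this ghost.

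**Example 5.2.** Let $A=\operatorname{diag}(0,-\frac12)$ and
$$
\hat v_1=(1,0)^{\rm T},\qquad\hat v_2=\tfrac1{\sqrt3}(1,\sqrt2)^{\rm T},\qquad\hat v_3=\tfrac13(1,-2\sqrt2)^{\rm T}.
$$
This is a Ritz run with residual norms $0$, $1/\sqrt2$ and $0$. It returns three pairs for a matrix of order two. The recurrence gives $u_3=0$ and $u_2=1=\mu_1$, so it breaks down with equality. Any smaller value of $\varepsilon_2$ would exclude a ghost.

**Example 5.3.** For $\varepsilon=1/4$, the sequence (4.4) begins, to three decimals, with
$$
0,\quad0.283,\quad0.496,\quad0.709,\quad0.986,
$$
and its next term exceeds $1$. By (4.5), $k_*=7$. Any six vectors of a Ritz run of length six are therefore independent, but some admissible run returns seven pairs for a matrix of order six.

## 6 Concluding remarks

An EED step sweeps a set of real numbers whose length is the shift and whose spread is fixed by the residual norm. This description gives the least total residual needed for any prescribed loss of rank and, for $\varepsilon\le\gamma/2$, the exact worst-case ratio of accepted pairs to the order of the matrix. For Ritz runs with a positive gap, a recurrence on $2\times2$ matrices decides whether the reported data exclude a ghost.

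Two questions remain. Theorem 3.4 and Corollary 3.1 bound the worst-case number of ghosts for a prescribed spectrum from both sides, but they do not determine it. Also, our constructions choose the directions of the residuals freely. We have not shown that a specific solver, such as thick-restart Lanczos with warm starts, produces such residuals.
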